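\documentclass[12pt,letterpaper]{article}
\usepackage{amsmath,amssymb,cite}

\title{Correlation-Preserving Relaying Achieves the Capacity of a Class of
Fixed-Schedule Half-Duplex Gaussian Relay Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{Theo}{Theorem}
\newtheorem{Lem}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newenvironment{Proof}{\noindent{\bf Proof:}}{\hfill$\blacksquare$\medskip}
\newcommand{\head}[1]{\vspace*{0.1in}\noindent{\bf #1}}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine the capacity of the half-duplex Gaussian relay
channel on an open set of parameters with a weak relay and a low
signal-to-noise ratio. The noises are independent, and the schedule of the
relay is predetermined but otherwise arbitrary. Let $P$, $a^2P$ and $Q$ be the
average signal-to-noise ratios of the direct, transmitter-relay and
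relay-receiver links, and let $z=a\sqrt{2Q}/P$. Suppose that
$1+\delta\le z\le2-\delta$, and that $a$ and $P/a^2$ are below a constant that
depends only on $\delta>0$. Then the capacity is exactly the rate of a known
two-block scheme, in which the transmitter repeats its codeword and the relay
amplifies what it heard. The contribution is the converse, which covers all
codebooks and all nonlinear relay functions. In this region, the combination
of Decode-And-Forward and Compress-And-Forward due to Cover and El Gamal
obtains only a fraction $O(a^2)$ of the gain from relaying. In the limit
$a\to0$, $P/a^2\to0$, we also find the leading term of this gain for every
fixed $z>0$, which shows that the endpoints $1$ and $2$ are sharp.
\end{abstract}

\section{Introduction}
The relay channel was introduced by van der Meulen \cite{vdM}, and its two
basic coding schemes, Decode-And-Forward (DAF) and Compress-And-Forward (CAF),
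are due to Cover and El Gamal \cite{CE}. DAF lets the transmitter and the
relay send coherently, but needs a relay that hears well. CAF works with a
weak relay, but uses independent channel inputs.

Kang and Ulukus \cite{KU} proposed to obtain coherence without decoding. In
their scheme, the codeword of the transmitter depends on its previous
codeword, and the codeword of the relay depends on its previous observation.
The two inputs of a block are then partially correlated. The cost is that
consecutive blocks become correlated too, so that each carries less new
information. They left open how this gain and this cost compare. The strongest
form of their question is whether such a partial correlation can be the
\emph{optimal} way to use a relay. To answer it, we need a converse that
charges every code the right price for its correlation.

We give such a converse for the half-duplex Gaussian relay channel with a
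predetermined schedule \cite{HZ}. We show that, for a weak relay, at low
signal-to-noise ratio (SNR), and for relay powers in a window whose ends
differ by a factor close to four, the capacity is achieved by preserving
correlation and doing nothing else. The transmitter sends the same codeword in
two consecutive blocks, and the relay scales its noisy observation. No
decoding, compression, time-sharing or longer memory can add to the rate. The
result is an equality at fixed positive values of the parameters.

The scheme itself is not new. It is the two-letter linear scheme of El Gamal,
Mohseni and Zahedi \cite{EMZ}, who showed that it can outperform DAF and
Gaussian CAF. Longer linear schemes are studied in \cite{KEL}. These works give
achievable rates. The capacity of the half-duplex channel is known to within a
constant gap \cite{CTKS}. Exact capacities are known for the degraded Gaussian
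relay channel \cite{CE}, for orthogonal transmitter components \cite{EZ}, and
for a range of relay channels without delay, where amplification is optimal
\cite{EHM}. In these cases the converse is a cut-set bound. The bounds in
\cite{WBO,EGN} improve on the cut-set bound for Gaussian relay channels, but
are not known to meet an achievable rate when the relay is weak. To our
knowledge, no exact capacity was previously known for the present model with
nonzero gains and a relay that hears less than the receiver. In our region,
the cut-set bound overestimates the gain from relaying by an unbounded factor.

The converse has to overcome two obstacles. First, the optimal scheme is not
unique. The two nodes may rotate the second block by any orthogonal matrix, and
may choose this matrix according to a part of the message that the relay
decodes. Nearly optimal codes can thus be far from every linear code. We remove
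such mixtures by reweighting the codewords so as to maximize a modified
objective. Second, the nonlinear part of the relay signal may act as noise, or
may be a codeword that the receiver can remove. We treat both cases together,
by describing the effective noise as a mixture of translated Gaussians and
resampling the mixing variable.

Several of our tools are borrowed. We use the perturbation method of
\cite{GA}, the relation between maximal correlation and second derivatives of
entropy in \cite{AGKN}, and the estimation identities of \cite{GSV,Verdu}. The
mixture representation is in the spirit of \cite{Eldan}, although we construct
it differently.

We finish by revisiting the DAF and CAF schemes. We bound their combined rate
over all auxiliary random variables, and conclude that in our region they miss
almost all of the gain from relaying.

\section{The Half-Duplex Gaussian Relay Channel}
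A code of length $\ell$ includes a schedule, known to all nodes, that declares
each channel use to be a listening or a talking use. The channel is
\begin{align}
\text{listening:}&\qquad Y_i=X_i+Z_i,\qquad Y_{1i}=aX_i+Z_{1i},\qquad X_{1i}=0
\nonumber\\
\text{talking:}&\qquad Y_i=X_i+X_{1i}+Z_i,\qquad Y_{1i}=0\nonumber
\end{align}
where $a>0$ and all noises are independent standard Gaussians. The transmitter
maps a uniform message $M$ into $X^\ell$. The relay sends
$X_{1i}=f_i(Y_1^{i-1})$, where the $f_i$ are arbitrary measurable functions.
The receiver estimates $M$ from $Y^\ell$. The power constraints are
\begin{equation}
\sum_{i=1}^\ell\E X_i^2\le\ell P,\qquad\sum_{i=1}^\ell\E X_{1i}^2\le\ell Q
\end{equation}
with the gains of the two links to the receiver absorbed into $P,Q>0$. The
capacity $C(a,P,Q)$ is the supremum of the rates, in nats, that are achievable
with vanishing average probability of error. It includes the optimization over
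the schedule. We write
\begin{equation}
C_0\triangleq\frac12\ln(1+P),\qquad z\triangleq\frac{a\sqrt{2Q}}{P}
\end{equation}
and call $C-C_0$ the gain from relaying.

\section{A Capacity-Achieving Scheme for a Weak Relay}\label{scheme}
We use two blocks of length $n$. The relay listens in the first and talks in
the second. Fix $\alpha,\beta,g\ge0$ with
\begin{equation}\label{constr}
\alpha^2+\beta^2=2P,\qquad g^2(1+a^2\alpha^2)=2Q
\end{equation}
and define
\begin{equation}\label{defs}
\sigma\triangleq\sqrt{1+g^2},\qquad
\omega\triangleq\frac{\beta+ga\alpha}{\sigma},\qquad
\Gamma\triangleq1+\alpha^2+\omega^2
\end{equation}

\head{Codebook:} Take a good unit-power codebook $\{s^n(m)\}$ for the
point-to-point Gaussian channel with SNR $\alpha^2+\omega^2$.

\head{Encoding:} The transmitter sends $\alpha s^n(m)$ and then
$\beta s^n(m)$. In the second block, the relay sends $g$ times what it received
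in the first.

\head{Decoding:} The receiver has two copies of $s^n(m)$ in independent
Gaussian noises, with SNRs $\alpha^2$ and $\omega^2$. It combines them and
decodes. This achieves the rate \cite{EMZ}
\begin{equation}\label{Rstar}
R^*\triangleq\max_{(\ref{constr})}\ \frac14\ln\left(1+\alpha^2+
\frac{(\beta+ga\alpha)^2}{1+g^2}\right)
\end{equation}
As in \cite{KU}, each input of the second block depends letter by letter on
what the same node had in the first. Unlike in \cite{KU}, the receiver is not
asked to recover a description of the observation of the relay.

\head{Converse:} Let $\lambda$ and $\mu$ be the Lagrange multipliers of the two
constraints (\ref{constr}) at a maximizer of $\frac12\ln\Gamma$, and let
$\Lambda^*\triangleq2R^*-2\lambda P-2\mu Q$. In the region specified in
Theorem~\ref{main} below, $\lambda$ and $\mu$ are positive, and every code of
every length satisfies
\begin{equation}\label{key}
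\Lambda\triangleq I(M;Y^\ell)-\lambda\sum_i\E X_i^2-\mu\sum_i\E X_{1i}^2
\le\frac\ell2\Lambda^*
\end{equation}
This is proved in Appendix~\ref{proofkey} in the following steps.
\begin{enumerate}
\item We change the distribution of the message so that the input of the
listening uses has a small maximal correlation with the observation of the
relay. We then rotate the two blocks so that their cross-correlation matrix is
diagonal and nonnegative.
\item We bound $\Lambda$ in terms of two losses. One is the energy $N$ of the
deviation of the relay from amplification by $g$. The other is the divergence
$D_Y$ of a modified output from the Gaussian output of the scheme.
\item We show that the only significant benefit of the deviation is a coherent
gain, which is linear in the correlation between the blocks. All other terms
are small multiples of $D_Y+a^2N$.
\item We lower bound $D_Y$ by the price of changing the covariance of the two
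blocks.
\item We compare the gain and the price one coordinate at a time.
\end{enumerate}
By (\ref{key}) and the power constraints, $I(M;Y^\ell)\le\ell R^*$. Fano's
inequality now gives our main result.

\begin{Theo}\label{main}
For every $\delta\in(0,\frac12)$ there is a $c>0$ such that
$C(a,P,Q)=R^*$ whenever
\begin{equation}\label{region}
0<a\le c,\qquad0<P\le ca^2,\qquad1+\delta\le\frac{a\sqrt{2Q}}{P}\le2-\delta
\end{equation}
\end{Theo}

\section{Revisiting the DAF and CAF Schemes}
The scheme of \cite[Theorem 7]{CE} superimposes CAF on partial DAF, and
contains both. Let $V_0$ be its cooperation variable, which also specifies
whether the relay listens or talks. Let $U_0$ be the variable decoded by the
relay, which we may take to include $V_0$. The joint distribution has the form
\[
p(v_0)p(u_0|v_0)p(x|u_0)p(x_1|v_0)p(y,y_1|x,x_1,v_0)p(\hat y_1|y_1,x_1,u_0)
\]
with $\E X^2\le P$ and $\E X_1^2\le Q$. As usual, the theorem is applied to the
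Gaussian channel with finite-valued $V_0,U_0,X,X_1$, whose alphabets may be
arbitrarily large. Among its conditions on the rate are
\begin{align}
R&\le I(U_0;Y_1|X_1,V_0)+I(X;Y,\hat Y_1|X_1,U_0)\label{ce1}\\
I(\hat Y_1;Y_1|Y,X_1,U_0)&\le I(X_1;Y|V_0)\label{ce2}
\end{align}

\begin{Theo}\label{dafcaf}
There are absolute constants $a_0,K>0$ such that, for $a\le a_0$ and
$P\le\frac12$, every rate that satisfies (\ref{ce1}) and (\ref{ce2}) for a
distribution of the above form obeys
\begin{equation}
R\le C_0+Ka^2(a^2+P)Q
\end{equation}
\end{Theo}
We prove this bound in Appendix~\ref{proofdafcaf}.

\section{Comparison of the Capacity and the Achievable Rates}
For bounded $z$ and small $a$ and $P/a^2$, the constraints (\ref{constr}) give
$ga=zP(1+O(a^2P))$ and $g^2=O(P^2/a^2)$. Hence
\begin{equation}\label{expand}
\alpha^2+\omega^2=2P+2zP\alpha\beta+O(P^3/a^2)
\end{equation}
Since the largest value of $\alpha\beta$ is $P$, as $a\to0$ and $P/a^2\to0$ we
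have
\begin{equation}\label{Rexp}
R^*-C_0=\frac{P^2}4\big(2z-1+o(1)\big)
\end{equation}
The two effects discussed in \cite{KU} are visible here. The term $2z$ is the
gain from the correlation within a block, and the term $-1$ is the price of the
correlation across the blocks. Theorem~\ref{main} determines their best balance
for all $z$.

\begin{Theo}\label{gain}
Fix $z>0$, and let $a\to0$ and $P/a^2\to0$. Then
\begin{equation}
\frac{C(a,P,Q)-C_0}{P^2/4}\longrightarrow
\begin{cases}z^2,&z\le1\\ 2z-1,&1\le z\le2\\ 1+z^2/2,&z\ge2\end{cases}
\end{equation}
\end{Theo}
\begin{Proof}
For $1\le z\le2$, achievability is (\ref{Rexp}). For $z<1$, use the scheme of
Section~\ref{scheme} with powers $(P,Q/z^2)$ for a fraction $z^2$ of the time,
and transmit directly with power $P$ otherwise. For $z>2$, use it with powers
$(P/\tau,Q/\tau)$ for a fraction $\tau=4/z^2$ of the time, and stay silent
otherwise. By (\ref{Rexp}), these give the stated values.

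For $1<z<2$, the converse is Theorem~\ref{main}. By time-sharing, $C$ is
concave in $Q$, and hence in $z^2$. It therefore lies below the extension of
every chord. Take chords inside $1<z<2$, pass to the limit, and then shrink the
chords to $z=1$ or to $z=2$. The resulting tangents to $2z-1$, as a function of
$z^2$, are $z^2$ and $1+z^2/2$.
\end{Proof}

Since $a^2Q=z^2P^2/2$, Theorem~\ref{dafcaf} limits the gain of DAF and CAF in
the region (\ref{region}) to $O(a^2P^2)$. This is a fraction $O(a^2)$ of the
true gain. On the other side, independent Gaussian inputs and an equal split of
time show that the cut-set bound exceeds $C_0$ by at least
$(1+o(1))\min\{a^2P/4,Q/2\}$, whose ratio to $P^2$ diverges.

Two of the restrictions in (\ref{region}) are necessary. By Theorem~\ref{gain}
and (\ref{Rexp}), for every fixed $z$ outside $[1,2]$ we eventually have
$C>R^*$. Also, $\omega^2\le\beta^2+a^2\alpha^2$ by the Cauchy-Schwarz
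inequality, so that $\Gamma\le1+2P+2a^2P$, and $R^*<C_0$ whenever $P>2a^2$.
Thus the condition $P\le ca^2$ has the right order.

We have not computed the constant $c$. Our results do not cover full-duplex
relays, or schedules that themselves carry information \cite{Kramer}.

\appendix
\section{Appendix}
\subsection{Random Vectors in Gaussian Noise}
For random vectors, we write $\ip AB=\E[A^TB]$ and $\|A\|^2=\ip AA$. The
Euclidean and Frobenius norms are denoted by $|\cdot|$, and
$\gamma_v=\mathcal N(0,vI)$. For a vector $A$ with $\|A\|<\infty$, let
$A^{(t)}=\sqrt tA+Z$, where $Z$ is an independent standard Gaussian vector.
Given a reference variance $v$, we define
\[
D_t=D(A^{(t)}\|\gamma_{1+tv}),\qquad
F_t=\E[A|A^{(t)}]-\theta_tA^{(t)},\qquad e_t=\|F_t\|
\]
where $\theta_t=\sqrt tv/(1+tv)$. Let $\rho_t$ be the maximal correlation of
$A$ and $A^{(t)}$. It is the norm of the conditional expectation on centered
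square-integrable functions, in either direction, and it is nondecreasing in
$t$. We use the following standard facts.
\begin{enumerate}
\item[(F1)] $D(A\|\mathcal N(m,vI))=D(A\|\mathcal N(\E A,vI))+|\E A-m|^2/(2v)$.
\item[(F2)] $D(rA+\sqrt{1-r^2}Z\|\gamma_1)\le r^2D(A\|\gamma_1)$ for
$0\le r\le1$ \cite{BGL}. Hence $D_\epsilon\le\epsilon(1+v)D_1$ for
$\epsilon\le1$. Also, $I(V;bZ_1+Z)\le b^2I(V;Z_1)$ if $Z_1$ is standard
Gaussian and $Z$ is independent of $(V,Z_1)$.
\item[(F3)] $\frac{d}{dt}I(A;A^{(t)})=\frac12\|A-\E[A|A^{(t)}]\|^2$ \cite{GSV}.
Hence $I(A;A^{(t)})$ is concave in $t$ and at most $t\|A\|^2/2$, and
$D_t=\frac12\int_0^te_\tau^2\,d\tau$ \cite{Verdu}.
\item[(F4)] A square-integrable function $\psi(A^{(\tau)})$ has an orthogonal
expansion $\sum_{k\ge0}\psi_k$. Here $\psi_k$ is a combination of Hermite
polynomials of degree $k$ in the noise, with coefficients that depend on $A$.
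We have $\psi_0=\E[\psi|A]$, and the gradient of $\psi_k$ in the noise has
degree $k-1$ and squared norm $k\|\psi_k\|^2$. For $u\ge\tau$ and
$r^2=\tau/u$, we can realize
\begin{equation}\label{degrade}
A^{(\tau)}=rA^{(u)}+\sqrt{1-r^2}Z'
\end{equation}
with fresh noise $Z'$. By Mehler's formula \cite{BGL}, the coefficients of
degree $k$ of $\E[\psi|A^{(u)}]$ are $r^k$ times those of $\psi$.
\end{enumerate}

The first lemma selects an input distribution with bounded maximal correlation.
Throughout, $0<\epsilon\le\frac18$.

\begin{Lem}\label{select}
Let $A$ be a function of a finite-valued $M$, let $Y$ be the output of a fixed
channel with input $M$, and let $b$ be a real function. Every distribution of
$M$ that maximizes $I(M;Y)-\E b(M)+2D_\epsilon$ satisfies
$\rho_\epsilon^2\le\frac12$.
\end{Lem}
\begin{Proof}
The objective is continuous on the simplex. Let $p$ be a maximizer, and let
$w(M)$ be centered under $p$. Draw a fair sign $\Theta$, and then draw $M$ from
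$p(1+\tau\Theta w)$, with $\tau$ small. The average of the objective over the
two conditional distributions exceeds its value at $p$ by
$2I(\Theta;A^{(\epsilon)})-I(\Theta;Y)$. Thus
$2I(\Theta;A^{(\epsilon)})\le I(\Theta;Y)\le I(\Theta;M)$. Dividing by
$\tau^2/2$ and letting $\tau\to0$ gives
$2\|\E[w|A^{(\epsilon)}]\|^2\le\|w\|^2$.
\end{Proof}

\begin{Lem}\label{chaos}
Let $A$ be finite-valued with $\rho_\epsilon^2\le\frac12$, and let
$r^2=\tau/\epsilon\le\frac12$. Then $\rho_\tau\le r$. Moreover, let
$\psi=\psi(\sqrt\tau A+Z)$ satisfy $\E\psi=0$ and $\E[\psi Z^T]=0$, and let
$N_2=\sum_{k\ge2}\|\psi_k\|^2$. Then, with the coupling (\ref{degrade}),
\[
\|\psi\|^2\le3N_2,\qquad\|\E[\psi|A^{(1)}]\|^2\le6r^4N_2
\]
\end{Lem}
\begin{Proof}
The hypothesis says that every centered function $\phi$ of $A^{(\epsilon)}$
satisfies $\|\phi_0\|^2\le\sum_{k\ge1}\|\phi_k\|^2$. For any centered $\psi$,
apply this to $\phi=\E[\psi|A^{(\epsilon)}]$. By (F4),
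\begin{equation}\label{poinc}
\|\psi_0\|^2\le\sum_{k\ge1}r^{2k}\|\psi_k\|^2
\end{equation}
which gives $\rho_\tau\le r$. If $\E[\psi Z^T]=0$, then the Jacobian of $\phi$
is also a centered function of $A^{(\epsilon)}$. Applying the hypothesis to it,
\[
r^2\|\psi_1\|^2\le\sum_{k\ge2}kr^{2k}\|\psi_k\|^2\le2r^4N_2
\]
Now (\ref{poinc}) gives $\|\psi_0\|^2\le3r^4N_2$. Both claims follow, the
second from $\|\E[\psi|A^{(1)}]\|^2=\sum_k\tau^k\|\psi_k\|^2$ and
$\tau\le r^2$.
\end{Proof}

\begin{Lem}\label{regress}
If $A$ is centered, $tv\le1$ and $\tau\le t/2$, then
$e_\tau^2\le64(\rho_\tau^2+\tau/t)D_t/t$.
\end{Lem}
\begin{Proof}
Let $u\in[t/2,t]$ and use (\ref{degrade}). Since
$\E[A^{(u)}|A,A^{(\tau)}]=\sqrt u(1-r^2)A+rA^{(\tau)}$, we have
\[
\E[F_u|A^{(\tau)}]=\E[A-\theta_uA^{(u)}|A^{(\tau)}]=\frac{1+\tau v}{1+uv}F_\tau
\]
Split the centered vector $F_u$ into $\E[F_u|A]$ and the remainder.
Conditioning on $A^{(\tau)}$ contracts the first part by $\rho_\tau$. It
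contracts the second by $r$, because given $A$ the two observations are jointly
Gaussian with correlation $r$. Thus
$e_\tau\le2(\rho_\tau+\sqrt{2\tau/t})e_u$. By (F3), the average of $e_u^2$
over $[t/2,t]$ is at most $4D_t/t$.
\end{Proof}

In particular, if $A$ is centered and finite-valued,
$\rho_\epsilon^2\le\frac12$ and $v\le1$, then
\begin{equation}\label{ebound}
e_\tau^2\le128(\tau/\epsilon)D_1\qquad\text{for }\tau\le\epsilon/2
\end{equation}
The next lemma limits what a description of a weak observation can say about
the input.

\begin{Lem}\label{descr}
Let $X$ be finite-valued, $Y_1=X^{(a^2)}$, $a^2v\le1$ and $e=e_{a^2}$. If
$X\to Y_1\to V$ is a Markov chain and $J=I(Y_1;V|X)<\infty$, then, with an
absolute constant,
\[
I(X;V)=O\big(a^2vJ+ae\sqrt J+a^2e^2\big)
\]
\end{Lem}
\begin{Proof}
Let $L=Y_1^{(t)}$, and define
\[
p_t=\E[Y_1|L,V]-\E[Y_1|L],\qquad q_t=\E[Y_1|L,V,X]-\E[Y_1|L,X]
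\]
We have $I(L;V)=I(Y_1;L)-I(Y_1;L|V)$, and $I(L;V)\to I(Y_1;V)$ as $t\to\infty$
by data processing and lower semicontinuity. So (F3) gives
$2I(Y_1;V)=\int_0^\infty\|p_t\|^2dt$, and likewise
$2J=\int_0^\infty\|q_t\|^2dt$. Since $\E[Y_1|L,X]=(aX+\sqrt tL)/(1+t)$,
\[
\E[q_t|L,V]=p_t-\frac a{1+t}\big(\E[X|L,V]-\E[X|L]\big)
\]
In the last term we may replace $X$ by
$\E[X|Y_1]=\theta_{a^2}Y_1+F_{a^2}$. The difference in parentheses is then
$\theta_{a^2}p_t$ plus a vector of norm at most $e$. As
$1-a\theta_{a^2}=1/(1+a^2v)$, we get
$\|p_t\|\le(1+a^2v)(\|q_t\|+ae/(1+t))$. By Minkowski's inequality,
\[
\sqrt{2I(Y_1;V)}\le(1+a^2v)\big(\sqrt{2J}+ae\big)
\]
Squaring and using $I(X;V)=I(Y_1;V)-J$ completes the proof.
\end{Proof}

\subsection{A Mixture Representation of the Forwarded Noise}
The error in the following representation is proportional to the energy of the
perturbation. It has no term proportional to the dimension, which is what
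allows an exact converse.

\begin{Lem}\label{latent}
Let $A=gZ_1+\Delta$, where $Z_1$ is standard Gaussian and $\Delta$ depends on
$Z_1$ arbitrarily, with $N=\|\Delta\|^2<\infty$. Let $8\le t\le1/(8g^2)$. There
is a finite-valued $V$, generated from $A$, such that $m=\E[A|V]$ satisfies
\begin{gather}
\|m\|^2=O(N),\qquad\E(A_i-m_i)^2\le1\quad\text{for all }i\label{lat1}\\
D\big((A-m)^{(2)}\,\big\|\,\gamma_{1+2g^2}\,\big|\,V\big)=O(N/t)\label{lat2}
\end{gather}
The constants are absolute, and (\ref{lat2}) is the divergence of the
conditional distribution given $V$, averaged over $V$.
\end{Lem}
\begin{Proof}
If $N=0$, take $V$ constant. Otherwise, let $\hat A$ be a finite-valued
function of $A$ with $\|A-\hat A\|\le\epsilon'$, where $\epsilon'$ will be
small. In particular, $\hat\Delta=\hat A-gZ_1$ has $\|\hat\Delta\|^2\le2N$.
Choose a channel from $\hat A$ to a finite-valued $V$ that maximizes
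\[
I(V;\hat A^{(2)})-\frac1tI(V;\hat A)
\]
The maximum is attained, by Carath\'eodory's theorem and continuity on the
simplex, and it is nonnegative. Splitting any one value of $V$ by a sign
$\Theta$, as in the proof of Lemma~\ref{select}, cannot increase it. Hence,
conditionally on each value of $V$, the vector $\hat A$ has $\rho_2^2\le1/t$.

Write $\hat A^{(2)}=(\sqrt2gZ_1+Z')+(\sqrt2\hat\Delta+Z'')$, with independent
noises of variance $\frac12$. By the chain rule, (F2) and (F3),
\[
\frac1tI(V;\hat A)\le I(V;\hat A^{(2)})\le4g^2I(V;Z_1)+4N
\le\frac1{2t}I(V;\hat A)+4N
\]
Thus $I(V;Z_1)\le I(V;\hat A)\le8tN$. By (F1), $\|\E[Z_1|V]\|^2\le16tN$, so
that $\|m\|\le(4g\sqrt t+1)\sqrt N$. The bound on $\rho_2$, applied to linear
functions, gives $\mathrm{Var}(\hat A_i|V)\le1/(2t-2)$. This proves
(\ref{lat1}) for small $\epsilon'$.

Next, by the joint convexity of divergence,
$D(\hat A^{(t)}\|\gamma_{1+tg^2})\le t\|\hat\Delta\|^2/2\le tN$. Conditioning
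on $V$ adds at most $8tN$, and centering given $V$ can only decrease the
divergence, by (F1). Apply Lemma~\ref{regress} to the centered conditional
distributions, with $v=g^2$. For $\tau\le2$, the average of $e_\tau^2$ over $V$
is $O(N/t)$. By (F3), this proves (\ref{lat2}) with $\hat A$ in place of $A$.

Finally, the left side of (\ref{lat2}) equals a constant plus
$\|A-m\|^2/(1+2g^2)-I(A;A^{(2)}|V)$. The norm $\|A-m\|$ changes by at most
$\epsilon'$ when $A$ is replaced by $\hat A$. Splitting the noise into parts of
variances $1-\epsilon'$ and $\epsilon'$, and using (F3), we have
\[
I(\hat A;\hat A^{(2)}|V)\le\frac{I(A;A^{(2)}|V)}{1-\epsilon'}+\epsilon',
\qquad I(A;A^{(2)}|V)\le\|A\|^2
\]
Hence the divergence for $A$ exceeds that for $\hat A$ by at most an amount
that tends to zero with $\epsilon'$, uniformly in $V$. We choose $\epsilon'$ so
that this amount is at most $N/t$.
\end{Proof}

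\subsection{Proof of the Inequality (\ref{key})}\label{proofkey}
Fix $\delta$ and assume (\ref{region}). The constant $\epsilon$ will be chosen
in Step 5 as a function of $\delta$ alone. Constants in $O(\cdot)$ depend only
on $\delta$, and $o(1)$ denotes a quantity that tends to zero as $c\to0$. All
estimates are uniform in the parameters, the code and its length. The reference
variance for $X$ is $v=\alpha^2$.

\head{The multipliers:} Let $(\alpha,\beta,g)$ be a maximizer in
(\ref{Rstar}), and let $\kappa=\beta/\alpha$. By (\ref{expand}),
\[
\alpha^2,\beta^2,\omega^2=(1+o(1))P,\qquad ga=(1+o(1))zP,\qquad g=o(a)
\]
The maximizer is therefore interior, and
$\frac12\ln\Gamma-\lambda(\alpha^2+\beta^2)-\mu g^2(1+a^2\alpha^2)$ is
stationary there. Differentiating in $\beta$, in $g$, and along a common
scaling of $(\alpha,\beta)$, we obtain
\begin{gather}
\lambda=\frac{1+ga/\kappa}{2\sigma^2\Gamma},\qquad
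\frac{a\alpha\omega}{\Gamma}=\frac{g\omega^2}{\sigma\Gamma}
+2\mu g\sigma(1+a^2\alpha^2)\label{stat}\\
\Lambda^*=\frac12\ln\Gamma-\frac{\alpha^2+\omega^2}{2\Gamma}-\mu g^2
\label{Lstar}
\end{gather}
Stationarity in $(\alpha,\beta)$ also says that the quadratic form in $(x,u)$
on the left below has zero gradient at $(\alpha,\beta)$. Hence, with
$s=(u+gax)/\sigma$,
\begin{equation}\label{form}
\lambda(x^2+u^2)+\mu g^2a^2x^2-\frac12\Big(x^2+s^2
-\frac{(\alpha x+\omega s)^2}\Gamma\Big)=\zeta(u-\kappa x)^2
\end{equation}
Comparing the coefficients of $u^2$ gives
$\zeta=(ga/\kappa-\alpha^2)/(2\sigma^2\Gamma)$. Put
$\eta=z-1\in[\delta,1-\delta]$. Up to factors $1+o(1)$,
\begin{equation}\label{asym}
\lambda\approx\frac12,\qquad\mu\approx\frac{a^2}{2z},\qquad
\zeta\approx\frac{\eta P}2,\qquad\Lambda^*\approx\frac{(1-\eta)P^2}2
\end{equation}

\head{Step 1. Choosing the distribution and the coordinates:} From now on, $X$
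and $U$ denote the vectors sent by the transmitter in the listening and the
talking uses. Then
\[
Y_L=X+Z_L,\qquad Y_1=aX+Z_1,\qquad Y_T=U+f(Y_1)+Z_T
\]
for some function $f$. We pad the shorter block with $d$ coordinates in which
all inputs are zero, so that both blocks have length $n$ and $\ell=2n-d$. This
does not change $\Lambda$.

Keep the codewords and $f$ fixed, and replace the distribution of $M$ by one
that maximizes $\Lambda+2D(X^{(\epsilon)}\|\gamma_{1+\epsilon\alpha^2})$. By
Lemma~\ref{select}, $X$ now has $\rho_\epsilon^2\le\frac12$. By (F2), the
original value of $\Lambda$ is at most the new value of
\[
\Lambda^+\triangleq\Lambda+3\epsilon D(Y_L\|\gamma_{1+\alpha^2})
\]
The new distribution need not satisfy the power constraints, and we will not
use them. Subtract the mean of $X$, and shift the argument of $f$ accordingly.
This does not decrease $\Lambda^+$, by (F1) and $\lambda>3\epsilon/2$. Finally,
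rotate the unpadded coordinates of the two blocks, transforming $f$
accordingly. By the singular value decomposition, we may assume that
\begin{equation}
\E[UX^T]=\mathrm{diag}(k_1,\dots,k_n),\qquad k_i\ge0
\end{equation}
Shifts and rotations preserve $\rho_\epsilon$. It remains to show that
$\Lambda^+\le(n-d/2)\Lambda^*$.

\head{Step 2. Resampling:} Define
\[
\Delta=f(Y_1)-gY_1,\qquad N=\|\Delta\|^2,\qquad A=gZ_1+\Delta,\qquad W=A+Z_T
\]
and $S=(U+gaX)/\sigma$, so that $Y_T=\sigma S+W$. Take $V$ and $m=m(V)$ from
Lemma~\ref{latent} with $t=1/(ag)$, which is allowed for small $c$. By
(\ref{lat2}) and (F3),
\begin{equation}\label{DW}
D_W\triangleq D(W-m\|\gamma_{\sigma^2}|V)=O(agN)=o(a^2N)
\end{equation}
Now draw $V'$ from the conditional distribution of $V$ given $W$, using $W$
alone. Then $(W,V')$ has the same distribution as $(W,V)$. Let
\[
\tilde Z=\frac{W-m(V')}\sigma,\qquad\tilde Y=S+\tilde Z=\frac{Y_T-m(V')}\sigma
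\]
Let $\gamma_*$ be the distribution of $n$ independent centered Gaussian pairs
with covariance $\Sigma=I+(\alpha,\omega)^T(\alpha,\omega)$, and define
\[
D_Y=D\big((Y_L,\tilde Y)\|\gamma_*\big),\qquad\cE=D_Y+a^2N
\]
We note that $D(Y_L\|\gamma_{1+\alpha^2})\le D_Y$, that
$a\sqrt{D_YN}\le\cE$, and that $PN=o(\cE)$.

Since $V'\to W\to(Y_L,Y_T)$ is a Markov chain,
\begin{align*}
h(Y_L,Y_T)&=I(V';Y_L,Y_T)+h(Y_L,Y_T|V')\\
&\le h(W)-h(W|V)+h(Y_L,\tilde Y)+n\ln\sigma
\end{align*}
We also have $h(Y_L,Y_T|M)=h(Z_L)+h(W|X)$, and
\begin{align*}
h(W|V)&=\tfrac n2\ln(2\pi\sigma^2)+\tfrac12\|\tilde Z\|^2-D_W\\
h(Y_L,\tilde Y)&=n\ln2\pi+\tfrac n2\ln\Gamma+\tfrac12\Big(\|Y_L\|^2
+\|\tilde Y\|^2-\frac{\|\alpha Y_L+\omega\tilde Y\|^2}\Gamma\Big)-D_Y\\
\|f(Y_1)\|^2&=g^2(n+a^2\|X\|^2)+2g\ip{Y_1}\Delta+N
\end{align*}
Expand the squares, noting that $Z_L$ is independent of $(X,S,\tilde Z)$. Using
(\ref{Lstar}) and (\ref{form}), we obtain
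\begin{equation}\label{master}
\Lambda-n\Lambda^*\le I(X;W)+D_W+G-D_Y-\mu N-\zeta\|U-\kappa X\|^2
\end{equation}
where
\begin{equation}\label{G}
G=\Big\langle S-\frac\omega\Gamma(\alpha X+\omega S),\tilde Z\Big\rangle
-\frac{\omega^2}{2\Gamma}\big(\|\tilde Z\|^2-n\big)-2\mu g\ip{Y_1}\Delta
\end{equation}

To bound $I(X;W)$, write $W=(gZ_1+Z')+(\Delta+Z'')$ with independent noises of
variance $\frac12$. The first summand is independent of $X$, and
$I(Z_1;\Delta+Z''|X)\le N$. By Lemma~\ref{descr}, (\ref{ebound}) and (F2),
\begin{align}
I(X;W)&\le I(X;\Delta+Z'')+I(gZ_1+Z';\Delta+Z''|X)\nonumber\\
&\le O\big(a^2PN+a^2\sqrt{D_YN}+a^4D_Y\big)+2g^2N=o(\cE)\label{IXW}
\end{align}

\head{Step 3. The coherent gain:} We first estimate $\chi=\E[m(V)|W]$. Given
$X$, the distribution of $(Z_1,W)$ has average divergence $N/2$ from that of
$(Z_1,gZ_1+Z_T)$. Under the latter, the first vector given that the second
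equals $w$ is $\mathcal N(gw/\sigma^2,\sigma^{-2}I)$. The chain rule, (F1) and
Jensen's inequality give
\begin{equation}\label{Z1W}
\sigma\big\|\E[Z_1|W]-gW/\sigma^2\big\|\le\sqrt N
\end{equation}
Apply Lemma~\ref{regress} given $V$, with $t=2$, $\tau=1$ and $v=g^2$. By
(\ref{lat2}), the vector $\E[A-m|V,W]-g^2(W-m)/\sigma^2$ has norm
$O(\sqrt{agN})$. Condition it on $W$, and use $A=gZ_1+\Delta$, (\ref{Z1W}) and
$\|\chi\|=O(\sqrt N)$. This gives $\|\E[\Delta|W]-\chi\|=o(\sqrt N)$, and
therefore
\begin{equation}\label{chi}
\|\Delta-\chi\|^2\le(1+o(1))N
\end{equation}

Next, define
\[
\bar Z=\frac{Z_1-gZ_T}\sigma,\qquad Z_0=\frac{gZ_1+Z_T}\sigma,\qquad
\bar Y=a\sigma X+\bar Z
\]
The vectors $\bar Z$ and $Z_0$ are independent standard Gaussians, and we have
$Y_1=(\bar Y+gZ_0)/\sigma$ and $W=\sigma Z_0+\Delta$. Hence
\begin{equation}\label{markov}
(M,Z_L,\bar Z)\longrightarrow\bar Y\longrightarrow(\Delta,W,V')
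\end{equation}
is a Markov chain. Let
\[
\psi(\bar Y)=\E[\sigma\tilde Z|\bar Y]=\E[\Delta-\chi|\bar Y],\qquad
H=\E[\psi\bar Z^T]=\sigma\E[\tilde Z\bar Z^T]
\]
The vector $\psi$ is centered. By (\ref{chi}), (\ref{lat1}) and
Lemma~\ref{chaos}, respectively,
\begin{equation}\label{psi}
\sum_iH_{ii}^2\le\|\psi\|^2\le(1+o(1))N,\qquad|H_{ii}|\le\sqrt2,\qquad
\|\E[\psi|X]\|^2=O(a^2N)
\end{equation}
Since $\bar Z=\sigma(Z_1-gW/\sigma^2)+g\Delta/\sigma$, (\ref{Z1W}) gives
$\|\E[\bar Z|W]\|\le2\sqrt N$. Thus
\begin{equation}\label{trace}
\ip{\bar Z}\Delta=\mathrm{tr}H+\ip{\bar Z}\chi=\mathrm{tr}H+O(N)
\end{equation}
Moreover, with $\tau=a^2\sigma^2$, we have
$X-a\sigma\alpha^2\bar Z=(1+\tau\alpha^2)(X-\theta_\tau\bar Y)$. By
(\ref{ebound}), every vector $F$ generated from $\bar Y$ alone satisfies
\begin{equation}\label{stein}
\ip XF=a\sigma\alpha^2\ip{\bar Z}F+O\big(a\sqrt{D_Y}\,\|F\|\big)
\end{equation}

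We now evaluate (\ref{G}). We have $\ip{Z_1}\Delta=\sigma\ip{\bar Z}\Delta$ and
$\sigma^2\|\tilde Z\|^2=n+\|A\|^2-\|m\|^2$. Therefore, by (\ref{lat1}) and
(\ref{stein}),
\begin{align*}
\|\tilde Z\|^2-n&=\frac{2g}\sigma\ip{\bar Z}\Delta+O(N)\\
\ip{Y_1}\Delta&=\sigma(1+a^2\alpha^2)\ip{\bar Z}\Delta+O\big(a^2\sqrt{D_YN}\big)
\end{align*}
By (\ref{stat}) and (\ref{trace}), the last two terms of $G$ add up to
$-(a\alpha\omega/\Gamma)\mathrm{tr}H+o(\cE)$. By (\ref{markov}), the first term
is $\ip{b_1X+b_2U}\psi/\sigma$, where
\[
b_2=\frac{1+\alpha^2}{\sigma\Gamma}\le1,\qquad
b_1=gab_2-\frac{\alpha\omega}\Gamma=O(P),\qquad
b_1\alpha+b_2\beta=\frac\omega\Gamma
\]
Apply (\ref{stein}) to $\ip X\psi$, and write $\psi=H\bar Y+\psi^\circ$. Since
$\ip U{H\bar Y}=a\sigma\sum_iH_{ii}k_i$, we get
\begin{equation}\label{G2}
G=\sum_is_i(k_i-\alpha\beta)+\frac{b_2}\sigma\ip U{\psi^\circ}+o(\cE),
\qquad s_i\triangleq ab_2H_{ii}
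\end{equation}

It remains to bound the nonlinear term. For this we let the receiver simulate
$\bar Y$ from $Y_L$ as in (\ref{degrade}), and let $\phi(Y_L)$ be the
conditional mean of $\psi^\circ$ at the simulated observation. The function
$\psi^\circ$ is centered, satisfies $\E[\psi^\circ\bar Z^T]=0$, and has the same
components of degree $k\ge2$ as $\psi$. By Lemma~\ref{chaos},
\[
\|\psi^\circ\|=O(\sqrt N),\qquad\|\phi\|=O(a^2\sqrt N)
\]
The simulated observation has the same joint distribution with $M$ as $\bar Y$.
Hence $\ip U\phi=\ip U{\psi^\circ}$, and
$\ip X\phi=\ip X{\psi^\circ}=O(a\sqrt{D_YN})$ by (\ref{stein}). Also,
$\ip{Z_L}\phi=0$ by (F4). With $\vartheta=\alpha\omega/(1+\alpha^2)$, write
\[
U=\sigma(\tilde Y-\vartheta Y_L)+(\sigma\vartheta Y_L-gaX)-\sigma\tilde Z
\]
Under $\gamma_*$, the second block given $Y_L$ is Gaussian with mean
$\vartheta Y_L$ and variance at most $\Gamma$. So (F1) gives
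$\|\E[\tilde Y|Y_L]-\vartheta Y_L\|^2\le2\Gamma D_Y$. The coefficients in the
second term are $O(P)$. Given $X$, the vector $\sigma\tilde Z$ is independent
of $Y_L$ and has mean $\E[\psi|X]$. Taking the three inner products with
$\phi$, and using (\ref{psi}),
\begin{equation}\label{nonlin}
\ip U{\psi^\circ}=O\big(a^2\sqrt{D_YN}\big)+O\big(Pa\sqrt{D_YN}\big)+O(a^3N)
=o(\cE)
\end{equation}

\head{Step 4. The price of correlation:} Let $K_i$ be the second-moment matrix
of $(X_i,U_i)$, let $K^*=(\alpha,\beta)^T(\alpha,\beta)$, and define
\[
r_i=|K_i-K^*|,\qquad\bar r_i=\min\{r_i,40a\},\qquad
\Psi_i=\frac{\bar r_ir_i}2-\frac{\bar r_i^2}4\ge\frac{\bar r_ir_i}4
\]
We claim that
\begin{equation}\label{price}
\sum_i\Psi_i\le D_Y+o(\cE)
\end{equation}
Let $\Sigma_i$ be the second-moment matrix of $(Y_{L,i},\tilde Y_i)$. For
symmetric $2\times2$ matrices $T_i$ with $|T_i|=O(a)$, use the test function
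$\frac12\sum_iy_i^TT_iy_i$ in the variational formula for divergence. Its
log-moment under $\gamma_*$ is $-\frac12\sum_i\ln\det(I-T_i\Sigma)$. Since
$\Sigma=I+O(P)$,
\begin{equation}\label{DV}
D_Y\ge\sum_i\Big(\frac12\mathrm{tr}\big(T_i(\Sigma_i-\Sigma)\big)
-\frac{1+O(a)}4|T_i|^2\Big)
\end{equation}
Let $B=I+O(P)$ be the matrix that maps $(X_i,U_i)$ to $(X_i,S_i)$. Then
\[
\Sigma_i-\Sigma=B(K_i-K^*)B^T+E_i,\qquad
|E_i|=O\big(\nu_i+\xi_i\sqrt{\mathrm{tr}K_i}\big)
\]
where $\nu_i=|\E\tilde Z_i^2-1|$ and $\xi_i=\|\E[\tilde Z_i|M]\|$. By
(\ref{psi}), $\sum_i\xi_i^2=O(a^2N)$. By (\ref{lat1}),
$\E\tilde Z_i^2\in[\frac12,2]$. The Gaussian maximum entropy bound and
convexity then give $\sum_i\nu_i^2=O(D(\tilde Z\|\gamma_1))=O(D_W)$.

Choose $T_i$ so that $B^TT_iB=\bar r_i(K_i-K^*)/r_i$, with $T_i=0$ if $r_i=0$.
Since $\mathrm{tr}K_i\le2P+\sqrt2r_i$, we have
$\bar r_i^2\,\mathrm{tr}K_i=O(a\Psi_i)$. Thus, by the Cauchy-Schwarz
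inequality, (\ref{DV}) yields
\[
D_Y\ge(1-O(a))\sum_i\Psi_i-O\Big(\sqrt{\textstyle\sum_i\Psi_i}\,
\sqrt{D_W+a^3N}\Big)
\]
As $D_W+a^3N=o(\cE)$, this proves (\ref{price}).

\head{Step 5. Comparing the gain and the price:} We combine (\ref{DW}),
(\ref{master}), (\ref{IXW}), (\ref{G2}) and (\ref{nonlin}). With
$w_i=\E(U_i-\kappa X_i)^2$,
\[
\Lambda^+-n\Lambda^*\le\sum_i\big(s_i(k_i-\alpha\beta)-\zeta w_i\big)
-(1-3\epsilon)D_Y-\frac{a^2N}{2z}+o(\cE)
\]
By (\ref{psi}), $\sum_is_i^2\le(1+o(1))a^2N$ and $|s_i|\le2a$. Using
(\ref{price}) and $z\le2$, the right side is at most
$-\sum_i\Phi_i-\epsilon\cE+o(\cE)$, where
\[
\Phi_i=(1-4\epsilon)\Big(\Psi_i+\frac{s_i^2}{2z}\Big)+\zeta w_i
-s_i(k_i-\alpha\beta)
\]
For small $c$, we have $-\epsilon\cE+o(\cE)\le0$. It therefore suffices to show
that $\Phi_i\ge0$ for all $i$, and that $\Phi_i\ge\Lambda^*/2$ for the $d$
padded coordinates.

If $r_i>40a$, then $\Psi_i\ge10ar_i$ and $|s_i(k_i-\alpha\beta)|\le2ar_i$.
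Hence $\Phi_i\ge3ar_i\ge120a^2\ge\Lambda^*/2$.

If $r_i\le40a$, let $x=\E X_i^2-\alpha^2$, $y=\E U_i^2-\beta^2$ and
$k=k_i-\alpha\beta$. Then $\Psi_i=(x^2+y^2+2k^2)/4$ and
$w_i=y+\kappa^2x-2\kappa k$. Since $k_i\ge0$ and $w_i\ge0$, we have
$\alpha\beta w_i\ge-kw_i$. Using this and minimizing over $s_i$,
\[
\Phi_i\ge q(x,y,k)\triangleq\frac{1-4\epsilon}4(x^2+y^2+2k^2)
-\frac\zeta{\alpha\beta}k(y+\kappa^2x-2\kappa k)-\frac{zk^2}{2(1-4\epsilon)}
\]
By (\ref{asym}), the coefficients of $q$ differ by at most an absolute multiple
of $\epsilon$, plus $o(1)$, from those of
\[
q_0(x,y,k)=\frac14(x-\eta k)^2+\frac14(y-\eta k)^2+\frac{\eta(1-\eta)}2k^2
\]
This form is positive definite, uniformly for $\eta\in[\delta,1-\delta]$. We
choose $\epsilon$, and then $c$, so small that $q\ge(1-\delta/4)q_0$. Then
$\Phi_i\ge0$.

For a padded coordinate, $k=-\alpha\beta$, and either $x=-\alpha^2$ or
$y=-\beta^2$. By (\ref{asym}),
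\[
q_0\ge(1+o(1))\Big(\frac{(1-\eta)^2}4+\frac{\eta(1-\eta)}2\Big)P^2
=(1+o(1))(1+\eta)\frac{\Lambda^*}2
\]
Since $(1-\delta/4)(1+\delta)>1$, we have $\Phi_i\ge\Lambda^*/2$ for small $c$.
Thus $\Lambda^+\le(n-d/2)\Lambda^*=\ell\Lambda^*/2$. This proves (\ref{key}),
and with it Theorem~\ref{main}.

\subsection{Proof of Theorem \ref{dafcaf}}\label{proofdafcaf}
Here all channel variables are scalar. Take $\epsilon=\frac18$ and $v=P$, and
let $\lambda_0=1/(2+2P)$. Condition on a value of $(X_1,U_0)$ for which the
relay listens. We claim that, for small $a$ and some $\theta=O(a^2(a^2+P))$,
\begin{equation}\label{cafclaim}
D(Y_1\|\gamma_{1+a^2P})+I(X;Y,\hat Y_1)\le
C_0+\lambda_0(\E X^2-P)+\theta I(Y_1;\hat Y_1|X)
\end{equation}
The divergence on the left is at most $2D_\epsilon$, and we prove the claim with
$2D_\epsilon$ in its place. The right side is linear in the distribution of
$X$. Maximizing the difference of the two sides over distributions on the same
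finite set, we may assume by Lemma~\ref{select} that
$\rho_\epsilon^2\le\frac12$. We have $2D_\epsilon\le\frac38D_1$ by (F2). Since
$Y$ and $\hat Y_1$ are independent given $X$,
\[
I(X;Y,\hat Y_1)\le I(X;Y)+I(X;\hat Y_1)
=C_0+\lambda_0(\E X^2-P)-D_1+I(X;\hat Y_1)
\]
Apply Lemma~\ref{descr} and (\ref{ebound}) to $X-\E X$, whose $D_1$ is no
larger. With $J=I(Y_1;\hat Y_1|X)$, and for small $a$,
\[
I(X;\hat Y_1)=O\big(a^2PJ+a^2\sqrt{D_1J}+a^4D_1\big)
\le\tfrac12D_1+O\big(a^2(a^2+P)\big)J
\]
with absolute constants. This proves (\ref{cafclaim}).

When the relay talks, $Y_1$ is constant, and
$I(X;Y,\hat Y_1)\le C_0+\lambda_0(\E X^2-P)$ under the same conditioning. The
average of the divergences in (\ref{cafclaim}), counted as zero when the relay
talks, is at least $I(U_0;Y_1|X_1,V_0)$. Averaging over $(X_1,U_0)$ and using
(\ref{ce1}), we get $R\le C_0+\theta I(Y_1;\hat Y_1|X,X_1,U_0)$. Finally,
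\begin{align*}
I(Y_1;\hat Y_1|X,X_1,U_0)&=I(Y_1;\hat Y_1|X,Y,X_1,U_0)
\le I(Y_1;\hat Y_1|Y,X_1,U_0)\\
&\le I(X_1;Y|V_0)\le I(X_1;Y|X,V_0)\le Q/2
\end{align*}
These steps use, in order, the independence of the noises, the Markov chain
that defines $\hat Y_1$, (\ref{ce2}), the independence of $X$ and $X_1$ given
$V_0$, and (F3). The theorem follows.

\end{document}
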